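# Reservation Windows for Asynchronous Certificate Repair: Size-Independent Stability with the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear recommendation networks whose operators change dynamics, weights, and gains asynchronously while repairing an inherited quadratic certificate. Mariano and Frasca proved exponential convergence when the installation rates, summed over all operators, are small, with an overshoot bound exponential in the number of operators. We show that both restrictions are unavoidable for their protocol and remove them by a local timing rule: each parameter value stays reserved for a window of length $T$ around its use. If the repaired certificates have dissipation margin $\delta$ and exceed the inherited storage by at most $H$, every $T>H/\delta$ gives exponential stability and a cost bound, with constants independent of the number of operators and updates. Our decay rate is the exact worst case over all state dimensions, and every $T<H/\delta$ allows instability. Changes may be permanent. For bounded finite-range dynamics with bounded local defects and a spare inherited margin, we also prove that local repairs admit every quadratically stable family once the repair depth and $H$ exceed explicit bounds. For a given norm of the common Lyapunov matrix, these bounds are independent of network size under subexponential growth.

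## I. Introduction

A recommender and its users form a feedback system. On a large platform, the controller is shared among operators, each of which serves one group of users and retunes its gain when local conditions change. Mariano and Frasca [1] showed how an inherited certificate of stability and cost can be maintained during such updates. Each operator adds a local correction to the storage, and a joint test prevents concurrent changes from spending the same dissipation margin.

When updates keep arriving, their protocol rations installations through credits. Operator $b$ has a credit capacity $\beta_b$ and a refill rate $\varrho_b$, and the main theorem [1, Thm. 2] gives

$$
\|z(t)\|^2\le(\bar\gamma/\underline\gamma)\,e^{\beta_\Sigma}e^{-(\sigma-\varrho_\Sigma)(t-s)}\|z(s)\|^2. \tag{1}
$$

Here $\underline\gamma$ and $\bar\gamma$ bound the storage, $\sigma$ is the decay rate for a fixed batch, $\beta_\Sigma=\sum_b\beta_b$, and $\varrho_\Sigma=\sum_b\varrho_b$.

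Two obstructions remain. First, both sums run over the whole network. Doubling the number of identical operators halves the update rate available to each and squares the factor $e^{\beta_\Sigma}$, even if their corrections never overlap. Second, every correction is built for the nominal loop. A permanent change therefore keeps consuming margin, and a harmless change can be rejected at every repair depth. The conclusion of [1] lists renewal after permanent changes and the failure of deeper repair among its open issues.

Existing results do not resolve these difficulties. Average dwell time [2] and total variation [3] add up the switches occurring anywhere in the system. Recent plug-and-play methods admit reconfigurations without a dwell time [4] or recertify them locally [5], but they compose subsystem storages, whereas the storages here couple users. Interpolation of Lyapunov matrices is established in gain scheduling [6] and dwell-time analysis [7], and our averaged storage descends from that idea. Spatial decay is known for the Lyapunov solution [8] and the optimal gain [9] of a single system. Admission, however, concerns a family of systems, whose common Lyapunov matrix may be dense.

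We replace credits by a *reservation window*: a parameter value must be reserved for a time $T_1$ before its use and remain reserved for a time $T_2$ afterward. Either time may be zero. If $T=T_1+T_2$ exceeds an explicit threshold $T_*$, then (1) holds with $e^{\beta_\Sigma}$ replaced by one and $\sigma-\varrho_\Sigma$ replaced by a size-independent rate $\sigma_T>0$, and the accumulated cost is bounded (Theorem 2). A variant that retains credits contains (1) as a special case (Proposition 2). The threshold and the rate are optimal in the worst case (Theorem 3), and no sharper analysis of the credit protocol can remove its dependence on size (Theorem 4). For the second obstruction, we compute repairs for the currently reserved family. Under a locality assumption, quadratic stability of that family then suffices for admission at an explicit depth and storage cap (Theorem 1).

Section II states the model and the problem. Section III develops repair and admission, and Section IV treats deployment and its optimality. Section V evaluates the bounds on the example of [1], and Section VI concludes.

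*Notation.* The symbol $\preceq$ denotes the semidefinite order, $\|\cdot\|$ the Euclidean or induced norm, and $\operatorname{Sym}(B)=B+B^\top$. For a set $\mathcal U$ of users, $I_{\mathcal U}$ is the orthogonal projector onto their states. A matrix $B$ is *supported on* $\mathcal U$ if $B=I_{\mathcal U}BI_{\mathcal U}$.

## II. Model, inherited certificate, and local updates

We first describe the closed loop and its certificate. We then recall the results of [1] that are used later and formulate the problem.

### A. Closed loop and local changes

There are $n$ users and $m$ topics, with stacked opinions and recommendations $z,w\in\mathbb R^{nm}$. With zero anchor opinions, the model of [1] is $\dot z=Az+w$, $w=-Fz$, with stage cost $z^\top Qz+2z^\top Nw+w^\top Rw$. Thus $\dot z=Mz$ and the stage cost is $z^\top Wz$, where

$$
M=A-F,\qquad W=Q-\operatorname{Sym}(NF)+F^\top RF. \tag{2}
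$$

The users are partitioned into slots $\mathcal B_b$, one for each operator $b\in\mathcal B$. The parameter $\theta_b$ denotes the change that operator $b$ currently makes to the nominal model, weights, and gain, and $\theta_b=0$ means no change.

**Assumption 1.** There is $q>0$ such that every $\theta=(\theta_b)$ considered satisfies

$$
M(\theta)=M_0+\sum_b\Delta M_b(\theta_b),\qquad qI\preceq W(\theta)\preceq W_0+\sum_b\Delta W_b(\theta_b). \tag{3}
$$

The increments vanish at $\theta_b=0$, and $\Delta M_b$ has nonzero rows only in $\mathcal B_b$.

In [1], the lower bound on $W$ follows from the hypotheses $R\succ0$ and $Q-NR^{-1}N^\top\succeq qI$.

### B. The inherited certificate

**Assumption 2.** A matrix $P_0\succ0$ and a diagonal matrix $\Sigma_0\succ0$ satisfy $\operatorname{Sym}(P_0M_0)+W_0\preceq-\Sigma_0$.

Define the *defect* $E_b(\theta_b)=\operatorname{Sym}(P_0\Delta M_b(\theta_b))+\Delta W_b(\theta_b)$. Then

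$$
\operatorname{Sym}(P_0M(\theta))+W(\theta)\preceq-\Sigma_0+\sum_bE_b(\theta_b). \tag{4}
$$

Put $\underline\gamma=\lambda_{\min}(P_0)$ and $\gamma_0=\lambda_{\max}(P_0)$. Fix a reserve $0<\epsilon\le\lambda_{\min}(\Sigma_0)$ and a storage cap $\bar\gamma>\gamma_0$, and set

$$
H=\bar\gamma-\gamma_0,\qquad\delta=q+\epsilon,\qquad\sigma=\delta/\bar\gamma,\qquad T_*=H/\delta.
$$

### C. Gramian corrections, credits, and the update problem

In [1], a *record* of operator $b$ declares a range for $\theta_b$ and a matrix $\bar E_b\succeq0$ that dominates $E_b$ on this range. For a step $h_s>0$, a depth $k_b$, and $G=I+h_sM_0$, its correction and residual are

$$
X_b=h_s\sum_{j=0}^{k_b-1}(G^j)^\top\bar E_bG^j,\qquad Y_b=(G^{k_b})^\top\bar E_bG^{k_b}. \tag{5}
$$

They are supported on neighborhoods $\mathcal U_b$ and $\mathcal O_b$ of the support of $\bar E_b$ in the graph of $M_0$, and $\operatorname{Sym}(X_bM_0)\preceq Y_b-\bar E_b$ [1, Lemma 2]. Let $C_{db}\succeq0$ be diagonal and dominate $\operatorname{Sym}(X_b\Delta M_d)$ on the range of $d$. The admitted set $\mathcal R$ must satisfy

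$$
\sum_{b\in\mathcal R}\|Y_b\|I_{\mathcal O_b}+\sum_{b,d\in\mathcal R}C_{db}\preceq\Sigma_0-\epsilon I,\qquad\sum_{b\in\mathcal R}\|X_b\|I_{\mathcal U_b}\preceq HI. \tag{6}
$$

An operator holds at most one record, which is admitted, installed, applied, and eventually withdrawn. The protocol preserves (6) and the inclusions $\mathcal A\subseteq\mathcal J\subseteq\mathcal R$ between applied, installed, and admitted records [1, Prop. 1]. By [1, Thm. 1], every $\mathcal J'$ with $\mathcal A\subseteq\mathcal J'\subseteq\mathcal R$ gives a matrix $P_{\mathcal J'}=P_0+\sum_{b\in\mathcal J'}X_b$ satisfying $\operatorname{Sym}(P_{\mathcal J'}M)+W\preceq-\epsilon I$.

In the *credit protocol*, an installation debits $\log(1+\|X_b\|/\underline\gamma)$ from a credit that stays in $[0,\beta_b]$ and refills at rate $\varrho_b$. This yields (1).

*Problem.* Find a local timing rule that guarantees stability and a cost bound independently of the number of operators, determine its worst-case decay rate, and construct repairs that remain available after permanent changes.

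## III. Robust local repair and joint admission

This section enlarges the class of corrections while keeping a test that is checked user by user. We then show that the enlarged class covers quadratically stable families.

### A. Repairs and the assembled certificate

Let each operator reserve a nonempty range $\Theta_b$, which need not contain $0$, and call $\Theta=\prod_b\Theta_b$ the *reserved family*. A *repair* for $b$ is a symmetric matrix $X_b$, with diagonal charges $K_b,D_b\succeq0$, such that

$$
0\preceq X_b\preceq K_b,\qquad E_b(\theta_b)+\operatorname{Sym}(X_bM(\theta))\preceq D_b\quad\forall\theta\in\Theta. \tag{7}
$$

The family is *admissible* if all operators have repairs satisfying

$$
\sum_bD_b\preceq\Sigma_0-\epsilon I,\qquad\sum_bK_b\preceq HI. \tag{8}
$$

If $K_b$ is supported on $\mathcal U_b$, so is $X_b$. Condition (7) then involves only the rows $\mathcal U_b$ of $M$, the range of $b$, and the ranges of operators whose slots meet $\mathcal U_b$. For affine parameters on polytopes and a constant bound on the defect, it is a local semidefinite program with one constraint per vertex.

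**Lemma 1.** *Under Assumptions 1 and 2, conditions (7)–(8) imply that $P=P_0+\sum_bX_b$ satisfies*

$$
P_0\preceq P\preceq P_0+HI,\qquad\operatorname{Sym}(PM(\theta))+W(\theta)\preceq-\epsilon I\quad\forall\theta\in\Theta. \tag{9}
$$

*Every set of records satisfying (6) defines an admissible family.*

*Proof:* Sum (7) over $b$ and use (4) and (8) to obtain (9). For $b\in\mathcal R$, adjoin $0$ to the declared range and take (5), with $K_b=\|X_b\|I_{\mathcal U_b}$ and $D_b=\|Y_b\|I_{\mathcal O_b}+\sum_{d\in\mathcal R}C_{db}$. Then $E_b+\operatorname{Sym}(X_bM)\preceq Y_b+\sum_{d\in\mathcal R}C_{db}\preceq D_b$. For $b\notin\mathcal R$, take $\Theta_b=\{0\}$ and zero matrices. With these choices, (8) is (6). ∎

The converse fails already for scalars. Take $M_0=-1$, $W=P_0=\Sigma_0=1$, and $\Delta M\in[0,0.9]$. Every correction (5) has $2X\ge1.8-Y$, so its total charge is at least $Y+1.8X\ge1.62>\Sigma_0$, whatever the depth, step, and cap. In contrast, $X=K=9$ satisfies (7) with $D=0$.

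### B. Local repair of quadratically stable families

Call $\Theta$ *$g$-stable* if some matrix $0\preceq P_*\preceq gI$, possibly dense, satisfies $\operatorname{Sym}(P_*M(\theta))\preceq-I$ on $\Theta$. By (9), every admissible family is $(\bar\gamma/\delta)$-stable. The following assumption is needed only for the reverse implication.

**Assumption 3.** There are a connected undirected graph on the users, constants $L,\bar e>0$, and nonempty seed sets $\mathcal Z_b$ such that, for every $\theta$ considered, $\|M(\theta)\|\le L$, $E_b(\theta_b)\preceq\bar eI_{\mathcal Z_b}$, and $M(\theta)_{ij}=0$ whenever $\operatorname{dist}(i,j)>1$.

The Appendix shows how to obtain local defects when $P_0$ is dense. Given $g>0$, define

$$
a=\operatorname{arsinh}\frac1{12gL},\qquad\nu=\max_i\sum_be^{-a\operatorname{dist}(i,\mathcal Z_b)}.
$$

For an integer depth $k\ge1$, let $\mathcal U_b$ and $\mathcal O_b$ contain the users within distance $k-1$ and $k$ of $\mathcal Z_b$, respectively. Let $\Phi_b$ be diagonal, with entries $e^{-a\operatorname{dist}(i,\mathcal Z_b)}$ on $\mathcal U_b$ and zero elsewhere.

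**Theorem 1.** *Let Assumptions 1–3 hold with $\epsilon<\lambda_{\min}(\Sigma_0)$, and suppose that*

$$
k\ge2+\frac1a\log\frac{9\bar eg^2L^2\nu}{\lambda_{\min}(\Sigma_0)-\epsilon},\qquad H\ge3\bar eg\nu. \tag{10}
$$

*Then the fixed charges*

$$
K_b=3\bar eg\,\Phi_b^2,\qquad D_b=9\bar eg^2L^2e^{-2a(k-1)}I_{\mathcal O_b} \tag{11}
$$

*satisfy (8). For every $g$-stable family, every operator has a repair with these charges.*

*Proof:* We have $\sum_b\Phi_b^2\preceq\nu I$, and each user belongs to at most $\nu e^{ak}$ sets $\mathcal O_b$. Hence $\sum_bD_b\preceq9\bar eg^2L^2\nu e^{-a(k-2)}I$, and (10) gives (8).

To construct a repair, we use exponential conjugation in the manner of Combes and Thomas [10]. Fix $b$ and $\theta\in\Theta$, write $M=M(\theta)$, and let $\Lambda_j$ project onto the users at distance $j$ from $\mathcal Z_b$. The matrix $M$ is block tridiagonal with respect to these layers. Its off-diagonal parts $M_\pm=\sum_j\Lambda_{j\pm1}M\Lambda_j$ have norm at most $L$, because their summands have mutually orthogonal domains and ranges. With $\Psi=\sum_je^{-aj}\Lambda_j$,

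$$
\widetilde M:=\Psi M\Psi^{-1}=M+(e^{-a}-1)M_++(e^a-1)M_-.
$$

Thus $\|\widetilde M-M\|\le2L\sinh a=1/(6g)$, and $\operatorname{Sym}(P_*\widetilde M)\preceq-\frac23I$.

Since $\Phi_b=\sum_{j<k}e^{-aj}\Lambda_j$, comparing blocks gives

$$
B:=\Phi_bM-\widetilde M\Phi_b=e^{-a(k-1)}\Lambda_{k-1}M\Lambda_k-e^{-ak}\Lambda_kM\Lambda_{k-1},
$$

so $\|Bz\|\le Le^{-a(k-1)}\|I_{\mathcal O_b}z\|$. For $y=\Phi_bz$,

$$
\begin{aligned}
z^\top\operatorname{Sym}(\Phi_bP_*\Phi_bM)z&=2y^\top P_*\widetilde My+2y^\top P_*Bz\\
&\le-\tfrac23\|y\|^2+2g\|y\|\|Bz\|\le-\tfrac13\|y\|^2+3g^2\|Bz\|^2.
\end{aligned}
$$

The matrix $X_b=3\bar e\,\Phi_bP_*\Phi_b$ does not depend on $\theta$. It satisfies $0\preceq X_b\preceq K_b$ and $\operatorname{Sym}(X_bM)\preceq-\bar e\Phi_b^2+D_b$. Since $E_b\preceq\bar eI_{\mathcal Z_b}\preceq\bar e\Phi_b^2$, this proves (7). ∎

No operator needs to know $P_*$, which only establishes that the local problem (7) is feasible. On any graph $\nu\le|\mathcal B|$, so a depth logarithmic in the number of operators suffices. If at most $f(r)$ seeds lie within distance $r$ of any user and $\log f(r)=o(r)$, then $\nu\le\sum_rf(r)e^{-ar}<\infty$. In that case both bounds in (10) are independent of network size.

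## IV. Deployment with reservation windows

Section III certifies one reserved family. We now let this family evolve, derive stability and cost bounds, and then show that the timing condition and the decay rate cannot be improved.

### A. Reservation, use, and release

Fix $T_1,T_2\ge0$ with $T=T_1+T_2>0$. Operators follow three rules.

- **(R1) Reserve.** Operator $b$ may enlarge $\Theta_b$. In the same transaction, $b$ and every operator whose repair support meets $\mathcal B_b$ supply repairs for the enlarged family. The transaction commits only if (8) holds.
- **(R2) Use.** The value $\theta_b(t)$ must have belonged to $\Theta_b$ throughout $[t-T_1,t]$. Otherwise it may vary arbitrarily.
- **(R3) Release.** At time $s$, operator $b$ may shrink $\Theta_b$, provided it keeps every value used during $[s-T_2,s]$. Repairs may be replaced at any time by others satisfying (7)–(8).

Only local timers are needed. With Gramian corrections and $T_1=0$, these rules cover the protocol of [1] with its credits deleted and its reservations released $T$ time units after withdrawal. An admitted change can then be applied immediately.

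**Assumption 4.** Transactions are atomic, and finitely many occur in each bounded interval. Ranges and repairs take their new values at the transaction time. For $t<0$, $\Theta_b=\{0\}$, $X_b=0$, and the charges satisfy (8). The matrices $M(t)$ and $W(t)$ are measurable and locally bounded, and $z$ is an absolutely continuous solution of $\dot z=M(t)z$.

Write $P(s)=P_0+\sum_bX_b(s)$ for the certificate published at time $s$.

**Proposition 1.** *Under Assumptions 1, 2, and 4, rules (R1)–(R3) ensure, for all $t\ge0$ and $s\in[t-T_1,t+T_2]$, that*

$$
P_0\preceq P(s)\preceq P_0+HI,\qquad\operatorname{Sym}(P(s)M(t))+W(t)\preceq-\epsilon I. \tag{12}
$$

*If the hypotheses of Theorem 1 also hold and the charges are fixed to (11), every request (R1) whose enlarged family is $g$-stable can be granted, whatever the earlier updates.*

*Proof:* Conditions (7)–(8) hold initially. Enlarging $\Theta_b$ affects (7) only for the operators named in (R1), and shrinking a range cannot violate it. Hence (9) holds at all times. Rules (R2) and (R3) give $\theta(t)\in\Theta(s)$ on the stated interval, which proves (12). The last claim follows from Theorem 1. ∎

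To make a change permanent, an operator reserves the transition, carries it out, and releases the old values. Later certificates need not cover $M_0$. With the charges (11), neither residuals nor supports accumulate over successive changes.

### B. Stability and cost for evolving families

The map $\alpha\mapsto\int_{\gamma_0}^{\bar\gamma}dp/(\delta-\alpha p)$ increases continuously from $0$ to $\infty$ on $(-\infty,\sigma)$ and equals $T_*$ at zero. There is therefore a unique $\sigma_T<\sigma$ with

$$
\int_{\gamma_0}^{\bar\gamma}\frac{dp}{\delta-\sigma_Tp}=T, \tag{13}
$$

and $\sigma_T$ has the sign of $T-T_*$.

**Theorem 2.** *Under Assumptions 1, 2, and 4, run (R1)–(R3) with $T>T_*$. For any number of operators and updates, and all $t\ge s\ge0$,*

$$
\|z(t)\|^2\le(\bar\gamma/\underline\gamma)\,e^{-\sigma_T(t-s)}\|z(s)\|^2, \tag{14}
$$

$$
\int_s^\infty z^\top Wz\,dt\le c_T\,z(s)^\top(P_0+HI)z(s),\qquad c_T=\max\Big\{1,\frac q{\delta-H/T}\Big\}. \tag{15}
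$$

*If $T_2=0$ and $s=0$, then $P_0+HI$ can be replaced by $P_0$ in (15).*

*Proof:* For $\alpha\ge0$, define

$$
S(t)=\kappa\int_0^Te^{-\alpha r}P(t+T_2-r)\,dr,\qquad\kappa=\Big(\int_0^Te^{-\alpha r}dr\Big)^{-1}.
$$

This is an average of the certificates in (12), so $P_0\preceq S\preceq P_0+HI$ and $\operatorname{Sym}(SM)+W\preceq-\epsilon I$. The function $S$ is Lipschitz. Since $\kappa(1-e^{-\alpha T})=\alpha$, almost everywhere

$$
\dot S+\alpha S=\kappa P(t+T_2)-\kappa e^{-\alpha T}P(t-T_1)\preceq\alpha P_0+\kappa HI.
$$

Consequently $V=z^\top Sz$ is absolutely continuous and satisfies

$$
\dot V+\alpha V\le-z^\top Wz+(\alpha\gamma_0+\kappa H-\epsilon)\|z\|^2. \tag{16}
$$

Take first $\alpha=\sigma_T>0$. Evaluating (13) gives $\delta-\alpha\bar\gamma=e^{-\alpha T}(\delta-\alpha\gamma_0)$, which is equivalent to $\alpha\gamma_0+\kappa H=\delta$. The right-hand side of (16) is then $-z^\top Wz+q\|z\|^2\le0$. Thus $V(t)\le e^{-\sigma_T(t-s)}V(s)$, and the bounds on $S$ give (14).

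Take next $\alpha=0$, so that $\kappa=1/T$. If $H/T\le\epsilon$, the last term of (16) is nonpositive. Otherwise, bound it using $\|z\|^2\le z^\top Wz/q$. In both cases $\dot V\le-c_T^{-1}z^\top Wz$, and integration gives (15). When $T_2=0$, we have $S(0)=P_0$. ∎

In particular, with $T_2=0$ and $T_1\ge H/\epsilon$, the inherited cost bound $z(0)^\top P_0z(0)$ survives any sequence of admitted updates.

The averaging is what produces these constants. A dwell-time argument [2] that switches certificates every $T$ time units gives only the rate $\sigma-T^{-1}\log(1+H/\underline\gamma)$. Its threshold can exceed $T_*$ by an arbitrarily large factor, and its loss in rate is of order $1/T$. Our loss is exponentially small in $T$, since (13) gives $\sigma-\sigma_T\le\sigma e^{-\sigma_TT}$.

Credits allow a limited burst of conflicting updates without waiting, which a window forbids. For Gramian corrections, the two mechanisms can be combined, so that credits pay only for the missing part of the window. Set $\sigma_\infty=\sigma$.

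**Proposition 2.** *Under the assumptions of [1, Thm. 2], fix $T\in(T_*,\infty]$ and let*

$$
\varphi(r)=\min\Big\{1,\frac{1-e^{-\sigma_Tr}}{1-e^{-\sigma_TT}}\Big\}.
$$

*Modify the credit protocol so that a record installed $r$ time units after admission is debited at least $\log\big(1+(1-\varphi(r))\|X_b\|/\underline\gamma\big)$. Then (1) holds with $\sigma_T$ in place of $\sigma$.*

*Proof:* Put $\alpha=\sigma_T$ and $\kappa=\alpha/(1-e^{-\alpha T})$, so that $\alpha\gamma_0+\kappa H=\delta$. Give a record admitted at $t_b$ the weight $\varphi_b=\varphi(t-t_b)$ until installation, weight one while installed, and weight zero after removal. The matrix $S=P_0+\sum_{b\in\mathcal R}\varphi_bX_b$ is a convex combination of the $P_{\mathcal J'}$ with $\mathcal J\subseteq\mathcal J'\subseteq\mathcal R$. Hence $\operatorname{Sym}(SM)\preceq-\delta I$.

Between events, $\dot\varphi_b+\alpha\varphi_b\le\kappa$, and (6) gives $\dot S+\alpha S\preceq\delta I$. Thus $V=z^\top Sz$ obeys $\dot V\le-\alpha V$. Only installations increase $S$ by a jump, and since $S\succeq\underline\gamma I$, the resulting increase of $\log V$ is at most the debit. The debits on $(s,t]$ total at most $\beta_\Sigma+\varrho_\Sigma(t-s)$, which proves the estimate. ∎

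The case $T=\infty$ recovers (1) and shows that the debits of [1] can be discounted at no loss. For finite $T$, a record that waits $T$ time units needs no credit.

### C. Optimality of the rate and limits of the credit protocol

The following examples prescribe $M$ and take $W=qI$. To realize them in (2), fix a drift $A$ without social links and set $F=A-M$, $R=I$, $N=F^\top$, and $Q=qI+F^\top F$. These weights are not diagonal, but they satisfy $Q-NR^{-1}N^\top=qI$, as the assumptions of [1, Thm. 2] require.

**Theorem 3.** *Fix $q,\epsilon,\gamma_0,H>0$ and $T_1,T_2\ge0$ with $T>0$. For every $\alpha\in(\sigma_T,\sigma)$, there is a system with one user, sufficiently many topics, and $P_0=\gamma_0I$, together with an execution of (R1)–(R3) satisfying Assumptions 1, 2, and 4, such that $\|z(t)\|^2=e^{-\alpha t}$ for $t\ge T_1$. Hence the exponent in (14) is optimal, and every $T<T_*$ allows exponential growth.*

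*Proof:* We move the state through the topics so that it travels down a decreasing profile in every published certificate.

Since $\alpha>\sigma_T$, some $\xi>0$ satisfies $\int_{\gamma_0}^{\bar\gamma}dp/(\delta+\xi-\alpha p)>T$. The equation $p'=\alpha p-\delta-\xi$ therefore has a solution with values in $[\gamma_0,\bar\gamma]$ on $[-r_0,T+r_0]$ for some $r_0>0$. Take $0<h\le r_0/3$ and $m\ge T/h+5$, and index the standard basis $e_j$ of $\mathbb R^m$ modulo $m$. For $t=(j+x)h$ with $j\in\mathbb Z$ and $x\in[0,1)$, set

$$
u(t)=\frac{1-x}{\sqrt2}\,e_j+\sqrt{\tfrac12+x-x^2}\;e_{j+1}+\frac x{\sqrt2}\,e_{j+2}.
$$

This is a continuous unit vector whose right derivative satisfies $\|\dot u\|\le2/h$. Define

$$
M^\circ(t)=\dot uu^\top-u\dot u^\top-\tfrac\alpha2uu^\top-h^{-1}(I-uu^\top).
$$

Then $M^\circ u=\dot u-\frac\alpha2u$, so $e^{-\alpha t/2}u(t)$ solves $\dot z=M^\circ(t)z$.

For each integer $l\ge0$, let $P_l$ be diagonal, with entry $p((i-l)h+T_2)$ at $e_i$ whenever this argument lies in $[-h,T+3h]$, and entry $\gamma_0$ elsewhere. The indices involved are distinct modulo $m$. We claim that, for small $h$,

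$$
B:=\operatorname{Sym}(P_lM^\circ(t))+\delta I\preceq0\qquad\forall t\in\mathcal I_l:=[lh-T_2,(l+1)h+T_1].
$$

Both $P_l$ and $M^\circ(t)$ preserve $\mathcal S=\operatorname{span}(e_j,e_{j+1},e_{j+2})$ and $\mathcal S^\perp$. On $\mathcal S^\perp$, $B\preceq(\delta-2\gamma_0/h)I$. On $\mathcal S$, put $r=(j-l)h+T_2$ and write

$$
P_l=p(r)I+\Gamma,\qquad\Gamma=hp'(r)\operatorname{diag}(0,1,2)+O(h^2),
$$

where all error bounds are uniform in $l$, $t$, and $m$. Since $\|M^\circ\|=O(1/h)$,

$$
B=-\frac{2p(r)}h(I-uu^\top)+B',\qquad B'=\delta I-\alpha p(r)uu^\top+\operatorname{Sym}(\Gamma M^\circ),
$$

with $\|B'\|\le C$ for a constant $C$ independent of $h$. Differentiating $u^\top\operatorname{diag}(0,1,2)u=\frac12+x$ gives $2u^\top\Gamma\dot u=p'(r)+O(h)$. Therefore

$$
u^\top B'u=\delta-\alpha p(r)+p'(r)+O(h)=-\xi+O(h).
$$

For small $h$, the quadratic form of $B$ at $\lambda u+y\in\mathcal S$, with $y\perp u$, is at most

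$$
-\tfrac\xi2\lambda^2+2C|\lambda|\|y\|-(2\gamma_0/h-C)\|y\|^2\le0.
$$

This proves the claim.

Now take $M_0=-\delta I/(2\gamma_0)$ and $\Sigma_0=\epsilon I$. With $X=P_l-P_0$, $K=HI$, and $D=0$, the second condition in (7) reads $\operatorname{Sym}(P_lM)+\delta I\preceq0$. It holds for $M_0$ and for $M^\circ(t)$, $t\in\mathcal I_l$. Reserve these matrices during $[lh,(l+1)h)$. At time $lh$, $l\ge1$, first shrink the index set from $\mathcal I_{l-1}$ to $\mathcal I_{l-1}\cap\mathcal I_l$ and then enlarge it to $\mathcal I_l$. Use $M_0$ before time $T_1$ and $M^\circ(t)$ from then on. This obeys (R1)–(R3), and a suitable multiple of $u(T_1)$ as initial state gives the stated trajectory. ∎

The last result uses only the corrections and test of [1]. It shows that both network-wide sums in (1) are necessary for the credit protocol, even when corrections never overlap.

**Theorem 4.** *Fix $q,\epsilon,H>0$ and $\eta\in(0,1)$. There are $\gamma_0$, $m$, and a three-user slot such that, for every $n_s\ge2$, a ring of $n_s$ such slots satisfies the assumptions of [1, Thm. 2] with $P_0=\gamma_0I$ and admits the executions below. All corrections have the form (5), pass (6), and are supported on at most one user of their own slot.*

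1. *Under the credit protocol with $\beta_b=H/\gamma_0$ and $\varrho_b=(1+\eta)\sigma/n_s$, a trajectory is unbounded.*
2. *With the same capacities and no refill, a nonzero trajectory reaches $\|z(t)\|^2\ge e^{(1-\eta)\beta_\Sigma}\|z(0)\|^2$.*
3. *Under (R1)–(R3) with $T\le(1-\eta)T_*$, a trajectory is unbounded.*

*Proof:* Each operator amplifies the state and then hands it to its neighbor.

*Constants.* Set $\zeta=\eta/5$, $\delta'=(1+\zeta)\delta$, $t_a=\zeta T_*$, $\ell=2\zeta t_a$, $c=H/\ell$, and $\omega=\pi/t_a$. Choose $\gamma_0$ so large that $H/\gamma_0\le\zeta$ and $3Hc/\gamma_0\le\zeta\delta/2$. Then choose an odd $m$ with $m\ell\ge2t_a$ and $ce^{-\delta'm\ell/\gamma_0}<\zeta\delta/2$. Define

$$
v(t)=m^{-1/2}\Big(1,\ \big(\sqrt2\cos\tfrac{2\pi jt}{m\ell},\ \sqrt2\sin\tfrac{2\pi jt}{m\ell}\big)_{j=1}^{(m-1)/2}\Big)^\top.
$$

This unit vector satisfies $\dot v=\Omega v$ for a constant skew-symmetric $\Omega$, and the integral of $vv^\top$ over one period $m\ell$ is $\ell I$. Its correlation is

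$$
\psi(r)=v(t+r)^\top v(t)=\frac{\sin(\pi r/\ell)}{m\sin(\pi r/(m\ell))}.
$$

The integral of $\psi^2$ over one period is $\ell$, and $|\psi(r)|\le\ell/(2|r|)$ for $0<|r|\le m\ell/2$. Hence

$$
\int_{-t_a}^{t_a}\psi(r)^2dr\ge\ell-\frac{\ell^2}{2t_a}=(1-\zeta)\ell. \tag{17}
$$

*Nominal network.* Slot $b$ has users $b^-,b^0,b^+$. A *link of strength $\lambda$* from $i$ to $j$ adds $\lambda I_m$ to block $(j,i)$ and $-\lambda I_m$ to block $(i,j)$. Let $M_0$ have diagonal blocks $\Omega-\delta'I/(2\gamma_0)$ and a link of strength $2\omega$ from each $b^+$ to $(b+1)^-$. Assumption 2 holds with $\Sigma_0=(\epsilon+\zeta\delta)I$, and each user $b^0$ is isolated in $M_0$.

*Amplification.* For a time $t_*$, let $\bar E_b=c\,v(t_*)v(t_*)^\top$, placed at user $b^0$. Declare the zero change and the changes

$$
\Delta M_b(y)=\frac{\bar E_b+yy^\top\bar E_b-\bar E_byy^\top}{2\gamma_0},
$$

where $y$ ranges over the unit vectors at $b^0$. Each has defect $\bar E_b$ and norm at most $3c/(2\gamma_0)$. Take $h_s=m\ell/k_b$ in (5). As $k_b\to\infty$,

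$$
X_b\to c\int_0^{m\ell}e^{-\delta'r/\gamma_0}v(t_*-r)v(t_*-r)^\top dr\prec HI,\qquad\|Y_b\|\to ce^{-\delta'm\ell/\gamma_0}.
$$

Thus one finite depth gives $\|X_b\|\le H$ and $\|Y_b\|\le\zeta\delta/2$. The same depth works for all $t_*$, because changing $t_*$ conjugates both matrices by an orthogonal matrix. With $C_{bb}=(3Hc/\gamma_0)I_{\{b^0\}}$, the record passes (6). Its debit is at most $H/\gamma_0$.

Suppose the state is $\rho(t)v(t)$ at $b^0$ and zero elsewhere. Apply the record on $[t_*-t_a,t_*+t_a)$ with $y=v(t)$. Since $\Delta M_b(y)y=(y^\top\bar E_by)y/(2\gamma_0)$, the state keeps this form, and

$$
\gamma_0\frac d{dt}\log\rho^2=-\delta'+c\,\psi(t-t_*)^2.
$$

*Transfer.* After this record is retired, operator $b$ adds a link of strength $\sqrt3\omega$ from $b^0$ to $b^+$, and operator $b+1$ adds one from $(b+1)^-$ to $(b+1)^0$. Each change is skew-symmetric and internal to one slot, so its defect, correction, charges, and debit are zero. The resulting path is the perfect-transfer chain of [11]. Differentiation shows that the states of its four users are $\rho(t)v(t)$ times

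$$
\cos^3\phi,\qquad\sqrt3\cos^2\phi\sin\phi,\qquad\sqrt3\cos\phi\sin^2\phi,\qquad\sin^3\phi,
$$

where $\phi$ starts from zero, $\dot\phi=\omega$, and $\gamma_0\frac d{dt}\log\rho^2=-\delta'$. After time $t_a/2$, the whole state is at $(b+1)^0$, and both records are retired.

*Cycles.* One amplification and one transfer fit in a cycle of any length $t_c\ge3t_a$. By (17), each cycle increases $\log\|z\|^2$ by at least

$$
\frac H{\gamma_0}\Big(1-\zeta-(1+\zeta)\frac{t_c}{T_*}\Big). \tag{18}
$$

For the first claim, start with full credits and take $t_c=(1-2\zeta)T_*$. Then (18) equals $2\zeta^2H/\gamma_0>0$. Each operator pays once every $n_st_c$ time units, during which its available refill is

$$
(1+5\zeta)(1-2\zeta)H/\bar\gamma\ge(1+\zeta)H/\bar\gamma\ge H/\gamma_0.
$$

The execution can therefore continue forever.

For the second claim, start with full credits, take $t_c=3t_a$, and travel once around the ring. Then (18) is at least $(1-5\zeta)H/\gamma_0=(1-\eta)\beta_b$, and each operator pays once.

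For the third claim, stay in one slot and omit the transfers. Reserving a record, waiting $T_1$, applying it, and waiting $T_2$ takes $T+2t_a<(1-2\zeta)T_*$. Cycles of length $(1-2\zeta)T_*$ are thus permitted, and (18) is again positive. ∎

On this ring, amplification records of different operators do not interact. Theorem 2 lets all operators apply them concurrently, once every $T+2t_a$ time units for any $T>T_*$. Under the condition $\varrho_\Sigma<\sigma$, this period must grow in proportion to $n_s$.

## V. Numerical illustration

We evaluate the bounds using the rounded constants reported for the 240-user ring in [1, Sec. V], without running a new simulation. There $q\approx0.0913$, $\epsilon=0.005$, and $\bar\gamma=1.15\gamma_0\approx0.44$. Hence $H\approx0.057$, $\sigma\approx0.22$, and $T_*\approx0.60$. Theorem 2 gives the following values.

| Window $T$ | Rate $\sigma_T$ | Cost factor $c_T$ |
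|---|---|---|
| 1.12 | $0.50\,\sigma$ | 2.0 |
| 3.94 | $0.90\,\sigma$ | 1.1 |
| 11.5 | $0.99\,\sigma$ | 1 |

The 50 records of that example have total debit about $1.72$. Consider a network with the same constants and $r$ times as many such operators, each installing a fresh record of the same size once per period. Estimate (1) certifies convergence only for periods above about $7.9r$, with the factor $e^{1.72r}$. For $r=100$, these values are about $790$ and $e^{172}$. The table does not depend on $r$, and (14) has no such factor.

## VI. Conclusion

Keeping each parameter value reserved for longer than $H/(q+\epsilon)$ replaces a network-wide rate budget by a local timer. It gives exponential stability and a cost bound independently of the number of operators, including when changes are permanent. The threshold and the decay rate are exact in the worst case, while the credit protocol cannot provide a size-independent guarantee. Under Assumption 3 and with a spare margin, every $g$-stable family has local repairs at the depth and cap (10).

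Some limitations remain. External changes must lie in ranges that have already been reserved, and the vertex form of (7) grows exponentially with the number of nearby changing operators. We do not claim that the constants in (10) or the factor $c_T$ are optimal. The lower bounds use many topics and general weights, so shorter windows may suffice for a fixed number of topics or for more structured objectives. Determining those windows and treating nonzero anchor opinions are natural next steps.

## Appendix: Dense inherited storage

If $P_0$ is dense, the defect of Section II-B need not be local. Conditions (7)–(8), Theorem 1, and Theorem 2 use the defects only through (4) and $E_b(0)=0$, so other defects with these properties can be substituted.

Let $\Delta M=\sum_b\Delta M_b$ and $0<\eta<\lambda_{\min}(\Sigma_0)-\epsilon$. Different operators change different rows, so $\Delta M^\top\Delta M=\sum_b\Delta M_b^\top\Delta M_b$. Young's inequality gives

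$$
\operatorname{Sym}(P_0\Delta M)\preceq\eta I+\frac{\gamma_0^2}\eta\sum_b\Delta M_b^\top\Delta M_b.
$$

Thus (4) holds with $\Sigma_0-\eta I$ in place of $\Sigma_0$ and with $E_b=(\gamma_0^2/\eta)\Delta M_b^\top\Delta M_b+\Delta W_b$. These defects are local whenever the changes are, and they depend on $P_0$ only through $\gamma_0$.
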